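\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\Wb}{W_{\bar k}}
\newcommand{\head}[1]{\smallskip\noindent{\bf #1:}}

\begin{document}
\title{A Short Proof of the SPIR Capacity of MDS Coded Storage with Hidden or Coded Randomness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In \emph{symmetric private information retrieval (SPIR)}, a user obtains one of $K\ge2$ files from $N$ nodes so that no node learns which file was chosen and the user learns nothing about the others. Let the files be encoded separately by a linear $(N,M)$-MDS code, $M<N$. A theorem of Wang and Skoglund gives the capacity as $1-\frac MN$ if the nodes have at least $\frac{M}{N-M}$ random symbols per file symbol, and as zero otherwise. The theorem is known to need a condition on this randomness. The original converse takes it to remain hidden from the user, and the journal version takes it to be coded, meaning independent across any $M$ nodes. We give one short proof for all schemes that meet either condition. The converse rests on a single independence lemma, and the scheme on a single index rule. We also show that hidden randomness alone gives the same capacity if $K(N-M)\ge N$, and admits no scheme otherwise.
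\end{abstract}

\section{Introduction}
A request sent to a database may disclose what the user is interested in. Private information retrieval (PIR)~\cite{chor} prevents this by splitting the request among nodes that do not communicate. Its symmetric version, SPIR~\cite{gertner}, also protects the files that were not requested, for which the nodes need correlated randomness. For $N$ replicated nodes, Sun and Jafar~\cite{sj} found the best download rate to be $1-\frac1N$, with $\frac1{N-1}$ random symbols needed per file symbol.

For $(N,M)$-MDS coded storage, Wang and Skoglund~\cite{ws16} obtained the values $1-\frac MN$ and $\frac M{N-M}$. They call the randomness unavailable to the user, and the proof of their Lemma~3 takes this to mean that it is independent of the queries and answers. We call such randomness \emph{hidden}. The journal version~\cite{ws19} assumes instead that any $M$ nodes hold independent randomness, which we call \emph{coded}. Some condition is necessary: Wang, Sun and Skoglund~\cite{wss} showed that unrestricted shared randomness allows rates above $1-\frac MN$. We prove the theorem for all schemes with hidden or coded randomness, linear or not.

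The converse in~\cite{ws16} uses three lemmas to carry conditional entropies of $M$ answers from one file index to another. It then needs two long chains of inequalities and an average over sets of nodes. The extensions to linear schemes with colluding nodes~\cite{ws17,holzbaur} build on this method and on Han's inequality. We fix the queries and show that any $M$ answers and the desired file are mutually independent. The proof of this fact involves no entropy, and both bounds follow from it by sorting the answers by entropy. The scheme in~\cite{ws16}, adapted from~\cite{tajeddine}, distinguishes systematic from parity nodes and has two cases. The schedule in~\cite{freij} has one case, built from cyclic shifts of blocks of nodes. Ours reads row $i$ of the file from node $i+j$ in round $j$.

Several ingredients come from earlier work. The observation that a single answer says nothing about the desired file is from~\cite{sj}. Conditional independence of $M$ answers given the randomness appears within the proof of~\cite[Lemma~3]{ws16}. Song and Hayashi~\cite{song} fix the queries and treat the answers as shares of a secret, for replicated storage, and our final count is the usual one for ramp secret sharing~\cite{ramp}. Queries made of a random matrix plus a $0$--$1$ matrix are from~\cite{tajeddine}, and masking by a random codeword is from~\cite{ws16}. We cite~\cite{ws19,wss} only for their models and statements. None of our proofs relies on a cited result.

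\section{Model}
\subsection{Notations}
We write $[a:b]=\{a,\dots,b\}$ and $X_T=(X_n)_{n\in T}$. Random variables take finitely many values, and $X\perp Y$ denotes independence. Factoring the joint distribution gives
\begin{equation}\label{eq:rule}
X\perp Y \ \text{ and }\ (X,Y)\perp Z\quad\Longrightarrow\quad X\perp(Y,Z).
\end{equation}

\subsection{Problem Description}
\head{Database}
The files $W_1,\dots,W_K$ are independent and uniform, with $L>0$ symbols of $\Fq$ each. Each is arranged as a matrix with $M$ columns. Stacking all files gives $W$, and stacking all but $W_k$ gives $\Wb$.

\head{Storage}
Let $G=[g_1\cdots g_N]$ be an $M\times N$ matrix over $\Fq$ in which any $M$ columns are linearly independent. Node $n$ stores $D_n=Wg_n$. Thus the files are encoded separately, as in Table~I and Lemma~3 of~\cite{ws16}. Multiplying $\Wb$ by an invertible $M\times M$ submatrix of $G$ leaves it uniform. Therefore,
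\begin{equation}\label{eq:mds}
\text{given $W_k$, any $M$ of the $D_n$ are independent.}
\end{equation}
Here and below, independence of several variables means mutual independence.

\head{User queries}
The desired index $\theta$ takes each value in $[1:K]$ with positive probability. If $\theta=k$, node $n$ receives $Q_n^k$. Let $\cQ$ be the family of all $Q_n^k$, over all $n$ and $k$.

\head{Node answers}
The nodes have randomness $S$, and $\theta,\cQ,W,S$ are independent. Node $n$ returns $A_n^k=f_n(Q_n^k,D_n,S)$, where $f_n$ is any fixed function.

\head{SPIR}
For each $k$, the file $W_k$ must be a function of $(A^k_{[1:N]},\cQ)$. There are two further requirements.
\begin{itemize}
\item \emph{User-privacy:} $I(\theta;Q_n^\theta,A_n^\theta,D_n,S)=0$ for each $n$. Equivalently, the law of $Q_n^k$ does not depend on $k$.
\item \emph{Database-privacy:} $I(W_{\bar\theta};A^\theta_{[1:N]},\cQ,\theta)=0$. Equivalently, $\Wb\perp(A^k_{[1:N]},\cQ)$ for each $k$.
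\end{itemize}

\begin{definition}[Admissible Schemes]
An SPIR scheme is \emph{admissible} if at least one of the following holds.
\begin{itemize}
\item[(H)] \emph{Hidden randomness~\cite{ws16}:} $S\perp(A^k_{[1:N]},\cQ)$ for each $k$.
\item[(C)] \emph{Coded randomness~\cite{ws19}:} node $n$ uses $S$ only through a function $S_n$ of $S$, and any $M$ of $S_1,\dots,S_N$ are independent.
\end{itemize}
\end{definition}

\begin{definition}[Rates and Capacity]
A scheme has \emph{rate} $R=H(W_k)/\sum_{n}H(A_n^k)$ and \emph{secrecy rate} $H(S)/H(W_k)$. Neither depends on $k$. The \emph{capacity} $C(\rho)$ of a class of schemes is the supremum of $R$ over its members with secrecy rate at most $\rho$, for all $L$. It is zero if there are no such members.
\end{definition}

\section{Main Result}
\begin{theorem}\label{thm:main}
Let $K\ge2$ and $1\le M<N$, and let the files be encoded separately by any linear $(N,M)$-MDS code. The capacity of admissible schemes is
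\[
C(\rho)=\begin{cases}1-\frac MN,&\text{if }\rho\ge\frac M{N-M},\\[2pt] 0,&\text{otherwise.}\end{cases}
\]
The schemes satisfying (C) have the same capacity. So do the schemes satisfying (H), if $K(N-M)\ge N$. If $K(N-M)<N$, no scheme satisfies (H).
\end{theorem}

\noindent\emph{Remark 1:}
For $M=1$, condition (C) always holds with $S_n=S$, and we recover the capacity in~\cite{sj}. The converse in~\cite{ws16} assumes (H). The scheme there satisfies (C) but not (H), since the user decodes $S$ whenever the random query vectors are all zero. Theorem~\ref{thm:main} contains both halves of that result, and determines when they can be matched under (H) itself.

\smallskip\noindent\emph{Remark 2:}
As is known from~\cite{wss}, admissibility cannot be dropped. Here is a small example. Take $K=2$, $L=4$ and the $(5,4)$ single-parity code. Let $S=(V_0,V_1,V_2)$ consist of independent uniform vectors in $\Fq^4$. The four systematic nodes send their symbols of $W_1+V_1$ and $W_2+V_2$. The user also fetches $V_k$ by the two-node scheme of~\cite{gertner,sj}: for uniform $u\in\Fq^2$, node~1 receives $u$, node~2 receives $u$ plus the $k$th unit vector, and each answers its query $v$ with $V_0+v_1V_1+v_2V_2$. Both queries are uniform, and the user obtains $V_k$ and then $W_k$. With $k'$ the other index, the user's view is a function of
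\[
(u,\ W_k,\ V_k,\ W_{k'}+V_{k'},\ V_0+u_1V_1+u_2V_2),
\]
which is uniform given $W_{k'}$. This SPIR scheme downloads $16$ symbols, so $R\ge\frac14>\frac15$, and its secrecy rate is $3<4$.

\section{Converse}\label{sec:converse}
Consider an admissible scheme. Fix $k$ and a value of $\cQ$ of positive probability. Let $x_n$ be the resulting value of $Q_n^k$, and put
\[
A_n=f_n(x_n,D_n,S).
\]
Fixing $\cQ$ does not change the law of $(W,S)$. So $W_k$ is a function of $A_{[1:N]}$ and $A_{[1:N]}\perp\Wb$, and under (H) also $A_{[1:N]}\perp S$. Hence
\begin{equation}\label{eq:view}
\begin{aligned}
(A_{[1:N]},W_k)&\perp\Wb&&\text{always},\\
(A_{[1:N]},W_k)&\perp S&&\text{under (H)}.
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:ind}
For every set $T$ of $M$ nodes, the file $W_k$ and the answers $A_n$, $n\in T$, are mutually independent.
\end{lemma}
\begin{IEEEproof}
Choose $k'\ne k$. By user-privacy, node $n$ also receives $x_n$ with positive probability when $W_{k'}$ is desired, and it then returns the same $A_n$. Database-privacy for $k'$ therefore gives $A_n\perp W_k$.

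Put $Z=S$ in case (H) and $Z=\Wb$ in case (C). By \eqref{eq:rule} and~\eqref{eq:view}, $A_n\perp(W_k,Z)$.

Now condition on $(W_k,Z)=(w,z)$, recalling that $S\perp W$. In case (H), each $A_n$ becomes a function of $D_n$ alone, and the $D_n$, $n\in T$, are independent by~\eqref{eq:mds}. In case (C), each $A_n$ becomes a function of $S_n$ alone, and the $S_n$, $n\in T$, are independent. In both cases,
\[
P(a_T\mid w,z)=\prod_{n\in T}P(a_n\mid w,z)=\prod_{n\in T}P(a_n)
\]
for all values $a_T$ of the answers, which proves the lemma.
\end{IEEEproof}

\begin{theorem}\label{thm:rate}
Every admissible scheme has $R\le1-\frac MN$.
\end{theorem}
\begin{IEEEproof}
Order the nodes so that $H(A_1)\ge\dots\ge H(A_N)$, and take $T=[1:M]$. By Lemma~\ref{lem:ind} and decodability,
\begin{equation}\label{eq:tail}
H(W_k)=H(W_k\mid A_T)\le\sum_{n>M}H(A_n).
\end{equation}
The largest of these $N-M$ terms is at least $H(W_k)/(N-M)$, and so is each $H(A_n)$ with $n\le M$. By Lemma~\ref{lem:ind} again,
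\begin{equation}\label{eq:head}
H(A_T)=\sum_{n\le M}H(A_n)\ge\frac M{N-M}H(W_k).
\end{equation}
Adding gives $\sum_nH(A_n)\ge\frac N{N-M}H(W_k)$. This holds for every value of $\cQ$, so
$\sum_nH(A_n^k)\ge\sum_nH(A_n^k\mid\cQ)\ge\frac N{N-M}H(W_k)$.
\end{IEEEproof}

\begin{theorem}\label{thm:secrecy}
Every admissible scheme has secrecy rate at least $\frac M{N-M}$. If it satisfies (H), then also $K(N-M)\ge N$.
\end{theorem}
\begin{IEEEproof}
Keep $T$ as above. Lemma~\ref{lem:ind}, \eqref{eq:rule} and~\eqref{eq:view} give $A_T\perp W$. Since $A_T$ is a function of $(W,S)$,
\[
H(A_T)=H(A_T\mid W)\le H(S),
\]
and~\eqref{eq:head} gives the first claim. Under (H), the roles of $S$ and $\Wb$ can be exchanged:
\[
H(A_T)=H(A_T\mid W_k,S)\le H(\Wb)=(K-1)H(W_k).
\]
Then~\eqref{eq:head} gives $K-1\ge\frac M{N-M}$, which is the second claim.
\end{IEEEproof}

\smallskip\noindent\emph{Remark 3:}
The storage code entered only through~\eqref{eq:mds}, and only in case (H). Under (C), both bounds hold when the $D_n$ are arbitrary functions of $W$.

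\section{Achievability}\label{sec:scheme}
We give a scheme satisfying (C) that meets both bounds, for every $K$, $q$ and $G$. Put $r=N-M$.

\head{Database}
Let each file have $r$ rows, so $L=rM$. Denote the rows of the desired file $W_k$ by $w_1,\dots,w_r$.

\head{Common randomness}
Let $S$ be a uniform $M\times M$ matrix, and put $S_n=Sg_n$. Any $M$ columns of $SG$ are jointly uniform, so (C) holds. The secrecy rate is $M^2/(rM)=\frac M{N-M}$.

\head{Queries}
The user draws a uniform $M\times Kr$ matrix $U$ and sends
\[
Q_n^k=U+E_n^k .
\]
For $j\in[1:M]$ and $i\in[1:r]$, entry $(j,(k-1)r+i)$ of $E_n^k$ is $1$ if $i+j=n$. All other entries are $0$. Each query is uniform for every $k$, which gives user-privacy.

\head{Answers}
Node $n$ returns the $M$ symbols $A_n^k=Q_n^kD_n+S_n$. They are uniform, so $R=rM/(NM)=1-\frac MN$. Put $X=UW+S$, with rows $X_1,\dots,X_M$. The $j$th symbol of $A_n^k$ is
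\begin{equation}\label{eq:answer}
\begin{cases}(X_j+w_{n-j})\,g_n,&\text{if }n\in[j+1:j+r],\\ X_j\,g_n,&\text{otherwise.}\end{cases}
\end{equation}
Table~\ref{tb:example} shows an example.

\begin{table}[t]
\centering
\caption{Answers for $(N,M)=(5,2)$. Node $n$ returns the entries of its column, each multiplied by $g_n$.}
\label{tb:example}
\begin{tabular}{|c|c|c|c|c|}
\hline
node 1&node 2&node 3&node 4&node 5\\ \hline\hline
$X_1$&$X_1+w_1$&$X_1+w_2$&$X_1+w_3$&$X_1$\\
$X_2$&$X_2$&$X_2+w_1$&$X_2+w_2$&$X_2+w_3$\\ \hline
\end{tabular}
\end{table}

\head{Decoding}
For each $j$, exactly $M$ nodes lie outside $[j+1:j+r]$, and their $j$th symbols determine $X_j$. Subtracting $X_jg_n$ in~\eqref{eq:answer} gives $w_ig_{i+j}$ for all $i$ and $j$. For each $i$, the $M$ values $w_ig_{i+1},\dots,w_ig_{i+M}$ determine $w_i$.

\head{Database-privacy}
By~\eqref{eq:answer}, the view $(A^k_{[1:N]},\cQ)$ is a function of $(U,X,W_k)$. The mask $S$ makes $X$ uniform and independent of $(U,W)$. Hence $(U,X,W_k)\perp\Wb$.

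\smallskip
With Theorems~\ref{thm:rate} and~\ref{thm:secrecy}, this proves the capacity formula for admissible schemes and for (C). The following step is needed only for the claim about (H) alone.

\head{Hiding the randomness}
Suppose $Kr\ge N$. Let $\mathbb F=\Fq(\alpha)$, where $\alpha$ has degree $M+1$ over $\Fq$. Take $L=(M+1)rM$, and use a basis of $\mathbb F$ to read each group of $M+1$ rows of a file as one row over $\mathbb F$. The stored data are unchanged, because $G$ has entries in $\Fq$. Run the scheme over $\mathbb F$, but draw $U$ uniformly from the coset
\[
\alpha\,[\,G\ \ 0\,]+\Fq^{M\times Kr}.
\]
Every query is uniform on this coset, so user-privacy holds. The two rates, decoding and database-privacy did not depend on the law of $U$.

Delete from $U$ the $r$ columns that multiply $W_k$, and call the result $U_{\bar k}$. At least $N-r=M$ of the first $N$ columns remain. Any $M$ of these form a matrix $\alpha G'+U'$, with $G'$ and $U'$ over $\Fq$ and $G'$ invertible. The polynomial $\det(tG'+U')\in\Fq[t]$ has degree exactly $M$, so it does not vanish at $\alpha$. Thus $U_{\bar k}$ always has rank $M$.

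Given $(U,W_k,S)$, the matrix $X$ equals $U_{\bar k}\Wb$ plus a constant, and is therefore uniform. So $U,W_k,S,X$ are independent. In particular $S\perp(U,X,W_k)$, which gives (H) and completes the proof of Theorem~\ref{thm:main}.

\section{Conclusion}
For separately MDS coded files with hidden or coded randomness, any $M$ answers to fixed queries are independent of each other and of the desired file. The other $N-M$ answers must then carry the whole file, which gives the bounds $1-\frac MN$ on the rate and $\frac M{N-M}$ on the secrecy rate. One scheme meets both with coded randomness for all parameters. Shifting its queries also hides the randomness when $K(N-M)\ge N$, and outside this range no scheme can hide it.

\end{document}
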